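# DANIELS' THEOREM FOR NON-IDENTICALLY DISTRIBUTED OBSERVATIONS: THE WORST CASE AT LEVELS CLOSE TO ONE

Claude

*Autonomous unpublished manuscript*

The empirical tail function of a continuous i.i.d. sample stays below $\lambda$ times its mean with probability $1-1/\lambda$. For $n\ge2$ independent observations with arbitrary distributions, we show that the least value of this probability is exactly $n!(1-1/\lambda)^n$ when $1<\lambda\le1+1/(2n-2)$, and for no larger $\lambda$. The infimum over all $n$ is $\exp\{-(\gamma+o(1))/(\lambda-1)\}$ as $\lambda\downarrow1$, where $\gamma\in(1,\infty)$ is represented as an integral but not evaluated. A similar limit holds for the empirical process weighted by the power $-q$ of its mean, $1/2<q\le1$. The main tool is a sharp product inequality for order statistics.

*AMS subject classifications.* Primary 60E15; secondary 62G30.

*Key words and phrases.* Daniels' theorem, weighted empirical process, order statistics, stable polynomials.

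## 0. Introduction

Let $X_1,\dots,X_n$ be independent non-negative random variables, and put
$$N(t)=\sum_{k=1}^n I_{[X_k\ge t]},\qquad m(t)=\sum_{k=1}^nP(X_k\ge t).$$
When the $X_k$ have a common continuous distribution, Daniels' theorem [4] gives
$$P(N(t)\le\lambda m(t)\text{ for all }t>0)=1-1/\lambda,\qquad\lambda>1.\tag{0.1}$$
Marcus and Zinn ([11], Theorem 4.1) showed that for arbitrary distributions the left side is at least $1-1030/\lambda$. They conjectured that 1030 can be replaced by 1. Their Corollary 5.2, like the earlier work of van Zuijlen [13], gives the constant 1 in the limit $\lambda\to\infty$.

The question has reappeared in multiple testing, as that of the level of Simes' test for independent compound $p$-values. An example of Armstrong [1] shows that the conjecture is false. Barber and Samworth [2] give, for $\lambda\ge3/2$, an example in which the probability falls short of $1-1/\lambda$ by $1/(4\lambda^2)$. They also prove the lower bound $1-\min(1.93/\lambda,\ 1/\lambda+2/\lambda^2)$. None of these lower bounds is positive for $\lambda\le1.93$.

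We determine how small the probability can be when $\lambda$ is close to 1. For a continuous non-decreasing $g\ge0$, let
$$Q_n[g]=\inf P\big(N(t)-m(t)\le g(m(t))\text{ for all }t>0\big),$$
the infimum being over all distributions of the $n$ independent variables. We write $D_n(\lambda)$ for this quantity when $g(u)=(\lambda-1)u$, which is the setting of (0.1). We write $K_n(x)$ when $g\equiv x$, which corresponds to the one-sided Kolmogorov–Smirnov statistic. Our results rest on the following inequality.

**THEOREM 0.1.** *Let $n\ge2$, and let $\nu_1,\dots,\nu_n\in(0,1]$ satisfy*
$$\nu_k\le\tfrac12\quad(k<n),\qquad\nu_{n-1}+\nu_n\le1.\tag{0.2}$$
*If $t_1\ge\dots\ge t_n>0$ and $m(t_k)\le k-\nu_k$ for all $k$, then*
$$P(N(t_k)<k,\ 1\le k\le n)\ge\nu_1\nu_2\cdots\nu_n.\tag{0.3}$$
*For each such $\{\nu_k\}$, equality holds for suitable $\{X_k\}$ and $\{t_k\}$. For a non-decreasing sequence in $(0,1]$, condition (0.2) is also necessary for (0.3) to hold for all admissible $\{X_k\}$ and $\{t_k\}$.*

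**THEOREM 0.2.** *Let $n\ge2$, $\lambda>1$ and $x>0$. Then*
$$D_n(\lambda)=n!\,(1-1/\lambda)^n\quad\text{if and only if}\quad\lambda\le1+\frac1{2n-2},\tag{0.4}$$
$$K_n(x)=x^n\quad\text{if and only if}\quad x\le\tfrac12.\tag{0.5}$$
*Outside these ranges the left sides are strictly smaller.*

The closest earlier inequality that we know is due to Gurvits, Klein and Leake ([7], Theorem 4.1), following Gurvits and Leake [8]. It bounds a single probability of a strongly Rayleigh distribution in terms of its means. Applied to the counts between consecutive $t_k$, it gives $D_n(\lambda)\ge e^{1-n}n!(1-1/\lambda)^n$ when $n(1-1/\lambda)\le1/2$. Theorem 0.2 removes the exponential loss and finds the exact range of validity.

Beyond that range we obtain limits on the logarithmic scale.

**THEOREM 0.3.** *For each $x>0$ the limit*
$$\rho(x)=-\lim_{n\to\infty}n^{-1}\log K_n(x)$$
*exists and is finite. It equals $\log(1/x)$ for $x\le1/2$ and exceeds $\log(1/x)$ for $x>1/2$. There are absolute constants $0<c<C<\infty$ such that $cx^{-2}\le\rho(x)\le Cx^{-2}$ for $x\ge1$.*

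**THEOREM 0.4.** *Fix $1/2<q\le1$ and let $g_\delta(u)=\delta u^q$. If $\delta\downarrow0$ and $n\delta^{1/q}\to\tau\in(0,\infty]$, then*
$$-\delta^{1/q}\log Q_n[g_\delta]\longrightarrow\int_0^\tau\rho(y^q)\,dy<\infty.\tag{0.6}$$
*The same holds for $\inf_nQ_n[g_\delta]$, with $\tau=\infty$. In particular, as $\lambda\downarrow1$,*
$$\inf_nD_n(\lambda)=\exp\Big\{-\frac{\gamma+o(1)}{\lambda-1}\Big\},\qquad\gamma=\int_0^\infty\rho(x)\,dx\in(1,\infty).\tag{0.7}$$

Thus a positive lower bound independent of $n$ exists for every $\lambda>1$. Near 1, however, the best such bound is exponentially small in $1/(\lambda-1)$, where the conjecture predicts the order $\lambda-1$. The exponents $q$ in Theorem 0.4 are those of Corollary 4.3 in [11].

Section 1 proves (0.3) for a class of dependent counts which is closed under the conditioning that our induction requires. Section 2 constructs the extremal samples and completes Theorems 0.1 and 0.2. Theorems 0.3 and 0.4 are proved in Sections 3 and 4.

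## 1. A product inequality for strongly Rayleigh counts

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Differentiating a stable polynomial, or fixing one variable at a real value, gives a stable polynomial or zero ([12], Lemma 2.4). By the definition, stability also survives the replacement of each variable by a non-zero linear form with non-negative coefficients.

Let $\xi=(\xi_1,\dots,\xi_d)$ be a random vector of non-negative integers with constant sum. Following [3], we call it *strongly Rayleigh* if $E\prod_jz_j^{\xi_j}$ is stable. The numbers of independent observations in the cells of a partition form such a vector, since their generating polynomial is a product of linear forms.

Induction through derivatives of stable polynomials is the method of Gurvits [6]. The first lemma is a probabilistic form of the standard interlacing property, and is related to the productization of [8].

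**LEMMA 1.1.** *Let $\xi$ be strongly Rayleigh, $M=\xi_d$, and $S=\xi_1+\dots+\xi_j$ with $j<d$. Then*
$$G(w):=Ew^M=\prod_{i=1}^r(1-p_i+p_iw),\qquad0<p_i\le1.$$
*Let $G_i$ be this product with the $i$th factor omitted, and let $M_i$ have generating function $G_i$. There are $c_i\ge0$ such that, for every function $\omega$,*
$$\operatorname{Cov}(S,\omega(M))=-\sum_ic_i\,[E\omega(M)-E\omega(M_i)].\tag{1.1}$$

PROOF. The polynomial $F(z,w)=Ez^Sw^M$ is stable, and so is $G(w)=F(1,w)$. Hence $G$ has only real zeros. They are non-positive, which gives the factorization.

Put $H(w)=\partial_zF(1,w)=E(Sw^M)$. If $\operatorname{Im}w>0$, the zeros $\zeta$ of $F(\cdot,w)$ differ from 1 and have $\operatorname{Im}\zeta\le0$. Therefore
$$\operatorname{Im}\frac{H(w)}{G(w)}=\sum_\zeta\operatorname{Im}\frac1{1-\zeta}\le0.$$
On a small half-circle about a pole of the real rational function $H/G$, this is possible only if the pole is simple and has positive residue. Since $\deg H\le\deg G$, partial fractions give
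$$H=c_0G+\sum_{i=1}^rc_iG_i,\qquad c_1,\dots,c_r\ge0.$$
Comparing coefficients, we get $E(S\omega(M))=c_0E\omega(M)+\sum_{i\ge1} c_iE\omega(M_i)$. The case $\omega\equiv1$ gives $ES=c_0+\sum_{i\ge1} c_i$, and (1.1) follows. ∎

**LEMMA 1.2.** *In Lemma 1.1 suppose that $EM\le1$. Then $E(S\omega(M))\le ES\cdot E\omega(M)$ in each of the following cases:*

(i) *$\omega$ is the indicator of an integer $s\ge2$;*

(ii) *$\omega(0)=0$, $\omega(1)=1$ and $\omega(s)=s\theta^{s-1}$ for $s\ge2$, where $0\le\theta\le1$ and $(1-\theta)EM\le1/2$.*

PROOF. By (1.1) it is enough to show that $E\omega(M)\ge E\omega(M_i)$ for each $i$.

In case (i) the difference is $p_i[P(M_i=s-1)-P(M_i=s)]$. We therefore need $P(M_i=s)$ to be non-increasing for $s\ge1$. This is a case of Darroch's rule [5], and we check it directly. It is trivial if $r=1$. Otherwise, write $M_i$ as a sum of independent Bernoulli variables and remove the one with the largest parameter $p$. The remaining parameters are at most $p$ and have sum at most $1-p$, so their odds $p_l/(1-p_l)$ have sum at most 1.

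The probabilities of the remaining sum are proportional to the elementary symmetric functions $e_s$ of these odds. Since $e_s\le e_1e_{s-1}\le e_{s-1}$, they are non-increasing for $s\ge0$. Restoring the removed variable gives probabilities which are non-increasing for $s\ge1$.

In case (ii) the difference is
$$G'(\theta)-G_i'(\theta)=p_iG_i(\theta)\Big[1-\sum_{l\ne i}\frac{(1-\theta)p_l}{1-(1-\theta)p_l}\Big].$$
Each denominator is at least $1/2$, so the sum is at most $2(1-\theta)EM\le1$. ∎

**THEOREM 1.3.** *Let $(\xi_1,\dots,\xi_{n+1})$ be strongly Rayleigh with sum $n\ge1$, and put $S_k=\xi_1+\dots+\xi_k$. Let $\nu_1,\dots,\nu_n>0$ satisfy (0.2), where $\nu_0=0$. If $ES_k\le k-\nu_k$ for $1\le k\le n$, then*
$$P(S_k<k,\ 1\le k\le n)\ge\nu_1\cdots\nu_n.$$

PROOF. Call the event $B$, and put $M=\xi_{n+1}$, $\pi_k=\nu_1\cdots\nu_k$ and $\pi_0=1$. Note that $EM\ge\nu_n$, and that $S_n<n$ means $M\ge1$. For $n=1$ we have $P(B)=EM$. Let $n\ge2$, and assume the result for smaller $n$.

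We may suppose that $EM=\nu_n$. Indeed, move each unit of the last coordinate to the $n$th coordinate, independently, with a suitable probability. This replaces $z_{n+1}$ by a convex combination of $z_n$ and $z_{n+1}$, so it preserves stability. It leaves $S_1,\dots,S_{n-1}$ unchanged and can only decrease $P(B)$. Let $f$ be the resulting generating polynomial.

First let $2\le s\le n$ with $P(M=s)>0$. Given $M=s$, the vector
$$(\xi_1,\dots,\xi_{n-s},\ \xi_{n-s+1}+\dots+\xi_n)$$
has sum $n-s$. It is strongly Rayleigh, as one sees by differentiating $f$ $s$ times in $z_{n+1}$, setting $z_{n+1}=0$ and identifying variables. By Lemma 1.2(i), $E(S_k\mid M=s)\le k-\nu_k$ for $k\le n-s$. For $k>n-s$ the inequality $S_k<k$ is automatic. The induction hypothesis gives
$$P(B,\ M=s)\ge\pi_{n-s}P(M=s),\tag{1.2}$$
the case $s=n$ being trivial.

Next put $\theta=\max(0,\,1-1/(2\nu_n))$. By (0.2),
$$0\le\theta<\tfrac12,\qquad(1-\theta)\nu_n\le\tfrac12,\qquad\nu_{n-1}\le\frac{1-2\theta}{2(1-\theta)}.\tag{1.3}$$
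Take $\omega$ as in Lemma 1.2(ii). Then $E\omega(M)=G'(\theta)>0$, and we may consider the probability measure with density $\omega(M)/E\omega(M)$. Under it, the vector $(\xi_1,\dots,\xi_{n-1},\xi_n+M-1)$ has sum $n-1$. Its generating polynomial is a multiple of
$$(\partial_{n+1}f)(z_1,\dots,z_n,\theta z_n),$$
and so is stable. By Lemma 1.2(ii), the means of $S_1,\dots,S_{n-1}$ have not increased. A second use of the induction hypothesis gives
$$E(\omega(M)I_B)\ge\pi_{n-1}E\omega(M).\tag{1.4}$$

For $s\ge2$ we have $\omega(s)\le2\theta<1$. Multiply (1.2) by $1-\omega(s)$, sum over $s\ge2$, and add (1.4). This gives
$$P(B)\ge\pi_{n-1}\sum_{s=1}^nP(M=s)\Big[\omega(s)+(1-\omega(s))\frac{\pi_{n-s}}{\pi_{n-1}}\Big].\tag{1.5}$$
For $s=1$ the bracket is 1. For $s\ge2$, (0.2) and (1.3) give
$$\frac{\pi_{n-s}}{\pi_{n-1}}\ge\frac{2^{s-2}}{\nu_{n-1}}\ge\frac{2^{s-1}(1-\theta)}{1-2\theta}>1.$$
The bracket is thus decreasing in $\omega(s)$, and it is at least
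$$2\theta+2^{s-1}(1-\theta)\ge1+2^{s-2}\ge s.$$
Hence $P(B)\ge\pi_{n-1}EM=\pi_n$. ∎

## 2. Extremal samples and proofs of Theorems 0.1 and 0.2

Call independent variables $T_1,\dots,T_n$ a *standard sample* if $\sum_kP(T_k\le u)=u$ for $0\le u\le n$. Their distributions are then continuous and concentrated on $[0,n]$. We write
$$A(u)=\sum_kI_{[T_k\le u]},\qquad U(u)=A(u)-u.$$

**LEMMA 2.1.** *$Q_n[g]$ is the infimum of $P(U\le g\text{ on }[0,n])$ over standard samples of size $n$.*

PROOF. Given a standard sample, take $X_k=n+1-T_k$. Then $N(t)=A(u)$ and $m(t)=u$ at $t=n+1-u$, and the two events coincide.

Conversely, given $\{X_k\}$, let $\{W_k\}$ be i.i.d. uniform on $[0,1]$ and independent of $\{X_k\}$. Put
$$T_k=m(X_k+)+W_k\,[m(X_k)-m(X_k+)].$$
If $J$ is an independent uniform index, then $T_J/n$ is the randomized probability transform of $X_J$, and hence is uniform. So $\{T_k\}$ is standard. Since $X_k\ge t$ implies $T_k\le m(t)$, we have $N(t)-m(t)\le U(m(t))$ for all $t$. ∎

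For a standard sample and positive numbers $\nu_k$, define
$$B(\nu)=\{A(k-\nu_k)<k,\ 1\le k\le n\}.$$
This says that the $k$th smallest observation exceeds $k-\nu_k$ for each $k$. Up to null sets, therefore,
$$\begin{aligned}\{U(u)\le(\lambda-1)u\text{ on }[0,n]\}&=B(\nu)&&\text{with }\nu_k=k(1-1/\lambda),\\ \{U\le x\text{ on }[0,n]\}&=B(\nu)&&\text{with }\nu_k=x.\end{aligned}\tag{2.1}$$

**EXAMPLE 1.** Let $T_k$ be uniform on $[k-1,k]$. This sample is standard and is already in increasing order. Hence
$$P(B(\nu))=\prod_k\min(\nu_k,1).$$

**EXAMPLE 2.** Suppose that all $\nu_k\in(0,1]$, and that $a=\nu_{n-1}$ and $b=\nu_n$ satisfy $a+b>1$. Put $h=(a+b-1)/2$, so that $0<h<\min(a,b)$. Keep $T_1,\dots,T_{n-2}$ as in Example 1, and cut $[n-2,n]$ at $n-1-a$ and $n-b$. Let the last two variables be uniform within each piece, with the following probabilities.

| | first piece | second piece | third piece |
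|---|---|---|---|
| $T_{n-1}$ | $1-a$ | $a-h$ | $h$ |
| $T_n$ | $0$ | $1-b+h$ | $b-h$ |

The column sums are the lengths of the pieces, so the sample is standard. The last two conditions in $B(\nu)$ require that the first piece be empty and the third occupied. This has probability
$$h+(a-h)(b-h)=ab-h^2.$$
Thus $P(B(\nu))<\nu_1\cdots\nu_n$.

PROOF OF THEOREM 0.1. Apply Theorem 1.3 to the counts in $[t_1,\infty)$, $[t_2,t_1),\dots,[0,t_n)$ to obtain (0.3). Example 1 gives equality, with $X_k=n+1-T_k$ and $t_k=n+1-k+\nu_k$. For a non-decreasing sequence, (0.2) reduces to $\nu_{n-1}+\nu_n\le1$, and Example 2 shows that this is necessary. ∎

PROOF OF THEOREM 0.2. Use Lemma 2.1 and (2.1). For the two sequences in (2.1), condition (0.2) becomes $(2n-1)(1-1/\lambda)\le1$ and $x\le1/2$, respectively. These are the ranges in (0.4) and (0.5), and within them Theorem 0.1 and Example 1 give the stated values. Outside them, a strictly smaller probability is given by Example 2 if $\nu_n\le1$, and by Example 1 if $\nu_n>1$. ∎

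**REMARK 2.2.** The value in (0.4) is approached by multiples of i.i.d. Pareto variables. Let $X_k=a_kW_k^{-1/p}$, with $p>0$ and $W_k$ as above, and let all the ratios $a_{k+1}/a_k$ tend to 0. Then
$$m(X_k)=\sum_l\min\{1,(a_l/a_k)^pW_k\}\longrightarrow k-1+W_k,$$
which is Example 1. For $n=2$ and $\lambda=4/3$ the probability in (0.1) tends to $1/8$, rather than $1/4$. So the remark in Section 5 of [11] that such variables obey Daniels' inequality cannot hold with the exact mean $m(t)$ as denominator.

## 3. The exponential rate for a constant boundary

Take independent standard samples of sizes $n$ and $n'$, and shift the second by $n$. Together they form a standard sample, whose process $U$ runs through the two original processes in succession. Consequently $K_{n+n'}(x)\le K_n(x)K_{n'}(x)$. Also $K_n(x)\ge\min(x,1/2)^n$, by Theorem 1.3. Putting $\rho_n=-n^{-1}\log K_n$, we obtain from Fekete's lemma
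$$\rho(x)=\lim_n\rho_n(x)=\sup_n\rho_n(x)<\infty.\tag{3.1}$$
All these functions are non-negative and non-increasing in $x$.

For a standard sample and a closed interval $I\subset[0,n]$, put
$$\Gamma(I,x)=-\log P(U\le x\text{ on }I).$$
The event here is increasing in each $T_k$. By Harris' inequality [9], increasing events of independent variables are positively correlated. Thus, for any finite family of intervals,
$$-\log P(U\le x_j\text{ on }I_j\text{ for all }j)\le\sum_j\Gamma(I_j,x_j).\tag{3.2}$$

**LEMMA 3.1.** *For every standard sample and every $I=[s,s+L]\subset[0,n]$,*
$$P\Big(\sup_{u\in I}|U(u)-U(s)|>y\Big)\le16L/y^2,\qquad y>0,\tag{3.3}$$
$$\Gamma(I,x)\le(256L/x^2+1)\log4,\qquad x\ge2.\tag{3.4}$$
*Moreover, for each $\ell>0$ there is a $V$, depending only on $\ell$, such that*
$$\Gamma(I,0)\le\log4\quad\text{whenever }L\le\ell\text{ and }\operatorname{Var}U(s)\ge V.\tag{3.5}$$

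PROOF. We symmetrize as in Lemma 1.5 of [11]. With independent random signs $\varepsilon_k$,
$$E\sup_{u\in I}|U(u)-U(s)|^2\le4E\sup_{u\in I}\Big|\sum_k\varepsilon_kI_{[s<T_k\le u]}\Big|^2.$$
Given the sample, the last sum traces a simple random walk with $A(s+L)-A(s)$ steps. Doob's inequality bounds the right side by $16L$, which gives (3.3).

A sum of independent Bernoulli variables with mean $s$ is at most $\lceil s\rceil$ with probability at least $1/2$ (Jogdeo and Samuels [10]). Hence $P(U(s)\le1)\ge1/2$. If $x\ge2$ and $L\le x^2/256$, then (3.3) with $y=x/2$ gives $P(U\le x\text{ on }I)\ge1/4$. Subdividing a general interval and using (3.2) proves (3.4).

Finally, by the Berry–Esseen theorem, $P(U(s)\le-12\sqrt\ell)\ge3/8$ once $V$ is large enough. With $y=12\sqrt\ell$, the right side of (3.3) is at most $1/9$. Since $3/8-1/9>1/4$, we get (3.5). ∎

PROOF OF THEOREM 0.3. The limit exists by (3.1). Theorem 0.2 gives its value for $x\le1/2$, and gives $\rho(x)\ge\rho_2(x)>\log(1/x)$ for $x>1/2$. The bound $\rho(x)\le Cx^{-2}$ follows from (3.4) for $x\ge2$, and from $\rho(x)\le\log2$ for $1\le x\le2$.

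For the reverse bound let $x\ge1$ and $k=\lceil16x^2\rceil\le17x^2$. Take $k$ i.i.d. variables uniform on $[0,k]$. Then $R=2U(k/2)$ is a sum of $k$ independent signs, and $ER^4\le3k^2$. By symmetry and the Paley–Zygmund inequality,
$$P(U(k/2)>x)\ge\tfrac12P(R^2>k/4)\ge\tfrac3{32}.$$
Thus $K_k(x)\le29/32$, and $\rho(x)\ge\rho_k(x)\ge3/(544x^2)$. ∎

**REMARK 3.2.** The last example can be repeated $\lfloor n/k\rfloor$ times. Together with (3.1), this gives absolute constants $c',C>0$ such that
$$e^{-C/z^2}\le K_n(z\sqrt n)\le e^{-c'/z^2},\qquad n^{-1/2}\le z\le1/5.$$
For continuous i.i.d. samples the corresponding probability tends to $1-e^{-2z^2}$. So the lower tail of the one-sided statistic changes in order of magnitude when the distributions differ, although its upper tail remains sub-Gaussian by Lemma 1.1 of [11].

## 4. Proof of Theorem 0.4

We first show that $\rho$ controls any subinterval of a standard sample, however many observations can fall in it.

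**LEMMA 4.1.** *For each $\eta>0$ there is a constant $C_\eta$ such that, for every standard sample, every closed $I\subset[0,n]$ of length $L$, and every $x>0$,*
$$\Gamma(I,x)\le(\rho(x)+\eta)L+C_\eta(1+\rho(x)).$$

PROOF. Let $\ell=\eta^{-1}\log4$, and take $V$ from (3.5). Write $F_k$ for the distribution function of $T_k$. The function
$$v(u)=\operatorname{Var}U(u)=\sum_kF_k(u)(1-F_k(u))$$
is continuous. If $v>V$ throughout $I$, then (3.2) and (3.5) give $\Gamma(I,x)\le\eta L+\log4$. Otherwise let $s$ and $t$ be the first and last points of $I$ at which $v\le V$. The same argument, applied to the parts of $I$ outside $[s,t]$, gives
$$\Gamma(I,x)\le\eta L+2\log4+\Gamma([s,t],x).\tag{4.1}$$

We now replace the sample by one of size close to $L$. Call $k$ *early* if $F_k(s)>1/2$, *late* if $F_k(t)<1/2$, and *central* otherwise. For a central index,
$$1\le F_k(t)-F_k(s)+2F_k(s)(1-F_k(s))+2F_k(t)(1-F_k(t)).$$
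Hence there are at most $L+4V$ central indices.

Put $J=(s,n]$ for the early class and $J=[0,t]$ for the late class. Within either class, the numbers $d_k=P(T_k\in J)$ are less than $1/2$ and have sum at most $2V$. Divide each class into groups, closing a group as soon as the sum of its $d_k$ exceeds $1/2$. This gives at most $4V+1$ groups in each class, each with sum at most 1.

Keep the central variables, and replace each group $\Lambda$ by one independent variable $T_\Lambda$. On $J$, its law is the sum of the laws of the $T_k$, $k\in\Lambda$. Its remaining mass is placed at $-1$ for an early group and at $n+1$ for a late group. The new sample has size $n'\le L+12V+2$. Let $U'$ be its counting function minus the expectation of that function.

The contribution of $\Lambda$ to $U$ on $[s,t]$ is a function of the random set $\{T_k:k\in\Lambda\}\cap J$. The contribution of $T_\Lambda$ to $U'$ is the same function of $\{T_\Lambda\}\cap J$, since the two sets have the same mean measure. The second set is empty or a singleton. Checking these two cases shows that the law of the first set is at least $\prod_{k\in\Lambda}(1-d_k)$ times the law of the second.

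Since $1-d\ge4^{-d}$ on $[0,1/2]$, independence now gives
$$P(U\le x\text{ on }[s,t])\ge4^{-4V}P(U'\le x\text{ on }[s,t])\ge4^{-4V}K_{n'}(x).$$
The last step is the definition of $K_{n'}$, applied after the reflection $u\mapsto n+2-u$. By (3.1),
$$\Gamma([s,t],x)\le4V\log4+(L+12V+2)\rho(x).$$
Together with (4.1), this proves the lemma. ∎

PROOF OF THEOREM 0.4. Put $b=\delta^{-1/q}$ and $g(u)=g_\delta(u)=(u/b)^q$. The function $\rho(y^q)$ is integrable on $(0,\infty)$ by Theorem 0.3, since $2q>1$.

We first construct samples for which the probability is small. Fix $k$. Place $\lfloor n/k\rfloor$ independent standard samples of size $k$ side by side, and complete the sample as in Example 1. If $U\le g$ on $[0,n]$, then $U\le g(jk)$ on the $j$th block. Taking the infimum separately in each block, we get
$$-\log Q_n[g]\ge\sum_{j=1}^{\lfloor n/k\rfloor}k\rho_k(g(jk))\ge b\int_{k/b}^{n/b}\rho_k(y^q)\,dy.$$
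Let $\delta\downarrow0$ and then $k\to\infty$. Fatou's lemma gives
$$\liminf_{\delta\downarrow0}\big(-b^{-1}\log Q_n[g]\big)\ge\int_0^\tau\rho(y^q)\,dy.\tag{4.2}$$

For the opposite inequality, take any standard sample and fix $\kappa>1$, $\eta>0$ and $a\ge4$. We cover $[0,n]$ by intervals, require $U$ on each to stay below the value of $g$ at its left endpoint, and apply (3.2). The error terms below are uniform in $n$ and in the sample.

On the first interval $[0,1/2]$ we have $\Gamma([0,1/2],0)\le\log2$, because $P(A(1/2)=0)\ge1/2$.

Next let $u_j=\kappa^j/2$ and $I_j=[u_j,u_{j+1}]\cap[0,\min(n,ab)]$ for $j\ge0$. Only $O(\log b)$ of these intervals are non-empty, and $\rho(g(u_j))\le\rho(g(1/2))=O(\log b)$. Also $\rho(g(u_j))\le\rho(g(u/\kappa))$ for $u\in I_j$. Lemma 4.1 therefore gives
$$\sum_j\Gamma(I_j,g(u_j))\le\kappa b\int_0^{n/b}\rho(y^q)\,dy+\eta ab+O(\log^2b).\tag{4.3}$$

Finally let $w_j=2^jab$ and $I_j'=[w_j,2w_j]\cap[0,n]$ for $j\ge0$. Then $g(w_j)\ge2$. Put
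$$r_j=\frac{w_j}{g(w_j)^2}=b(2^ja)^{1-2q}.$$
There are $O(\log b)$ indices with $r_j>1/64$. For these, (3.4) gives $\Gamma(I_j',g(w_j))\le(256r_j+1)\log4$. For the other indices, (3.3) on $[0,\min(n,2w_j)]$ shows that $U$ exceeds $g(w_j)$ on $I_j'$ with probability at most $32r_j\le1/2$. Hence $\Gamma(I_j',g(w_j))\le64r_j$ for those indices. Summing the geometric series,
$$\sum_j\Gamma(I_j',g(w_j))\le C_q\,b\,a^{1-2q}+O(\log b),\tag{4.4}$$
where $C_q$ depends only on $q$.

By (3.2), (4.3), (4.4) and Lemma 2.1, uniformly in $n$,
$$-b^{-1}\log Q_n[g]\le\kappa\int_0^{n/b}\rho(y^q)\,dy+\eta a+C_qa^{1-2q}+o(1).\tag{4.5}$$
Let, in this order, $\delta\downarrow0$, $\eta\downarrow0$, $a\to\infty$ and $\kappa\downarrow1$. With (4.2), this proves (0.6).

The assertion about $\inf_nQ_n[g]$ follows from the uniformity in (4.5), and from (4.2) with $n/b\to\infty$. Taking $q=1$ and $\delta=\lambda-1$ gives the asymptotic formula in (0.7). Lastly, Theorem 0.3 gives $\gamma>\int_0^1\log(1/x)\,dx=1$. ∎

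**REMARK 4.2.** Let $\lambda\downarrow1$ and $n(\lambda-1)\to\tau$. For $0<\tau\le1/2$ the limit in (0.6), with $q=1$, is $\tau\log(e/\tau)$, and Example 1 attains it. For every $\tau>1/2$ the limit is strictly larger than the exponent given by Example 1. We have no closed form for $\rho$ on $(1/2,\infty)$, and hence none for $\gamma$.
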